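# The TU-DUDE overfits: the regret of choosing a window by estimated loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

The TU-DUDE of Ordentlich, Viswanathan and Weinberger chooses a window parameter $k\le k_n$ by minimizing an unbiased estimate of the denoising loss. Its twice-universality penalty is known to be at most about $n^{-1/4}$. We ask whether this penalty is real. For a class of $M$-ary channels that includes the binary symmetric channel, we show that the regret of the TU-DUDE against symbol-by-symbol rules is $\min\{M^{k_n}n^{-1/2},\,n^{-1/3}\}$, up to logarithmic factors, for every $k_n$. Consequently, its penalty is negligible on the upper two thirds of the natural range of windows and dominant on the lower third. The upper bound holds for every invertible channel when $k_n=O(\log n)$. It also holds without deinterleaving, which answers a question of those authors. Averaged over the loss matrix, the penalty drops to about $n^{-1/2}$ for every clean sequence.

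**Keywords:** Universal denoising, twice-universality, loss estimation, model selection.

## 1 Introduction

In discrete denoising, a sequence $x^n$ over an alphabet of size $M$ is observed through a known memoryless channel and must be reconstructed under a single-letter loss. The DUDE [1] with parameter $k$ does nearly as well as the best sliding window rule of length $2k+1$. Its $k$-th order regret is at most

$$C\sqrt{(k+1)M^{2k}/n}.\tag{1}$$

It was proposed in [3] to choose $k$ by minimizing an unbiased estimate of the loss. Ordentlich, Viswanathan and Weinberger [2] analyzed this proposal for a deinterleaved variant, the D-DUDE, which also satisfies (1). The resulting denoiser, the TU-DUDE, searches over $k\le k_n$. Its regret exceeds (1) by a *penalty* of at most $O((k_n+1)^{5/4}n^{-1/4})$. For the natural cap $\kappa_n\sim\log n/(2\log M)$, this is negligible on the upper half of the range.

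That result leaves open whether the TU-DUDE ever chooses badly. Theorem 6 of [2] shows that the estimate can be wrong by a constant with probability of order $n^{-1/2}$, but so rare an event is compatible with regret $O(n^{-1/2})$. Ordentlich [4] later showed that minimizing the estimate can fail outright, but for parity-based denoisers built for the purpose. We ask: *does the TU-DUDE itself overfit, and by how much?*

We show that it does, and determine the amount up to logarithmic factors. If $k_n\le\kappa_n/3$, the search gains essentially nothing, in the worst case, over always using the largest window. For all larger caps, the regret against symbol-by-symbol rules is $n^{-1/3+o(1)}$.

Informally, the mechanism is as follows. The unbiased estimate is an optimistic plug-in estimate plus a correction, and the correction vanishes unless the counts of some context are nearly tied. Consider $m$ equally likely contexts near a decision boundary. The optimism is about $\sqrt{m/n}$, while the expected number of ties is about $m^{3/2}/\sqrt n$. For $m\ll n^{1/3}$ the correction is therefore usually absent, and longer windows look better whether or not they are.

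The closest work in statistics concerns cross-validation of histogram and majority rules, where ties also degrade the accuracy of the estimate [5, Ch. 24], [6], [7]. Our subject is the loss of the *selected* rule, with contexts that overlap and are themselves noisy. The use of total influence to control the estimator comes from [4], and the use of sources near a decision boundary from [8].

Section 2 fixes notation, and Section 3 states the main results. Section 4 proves the upper bound. Section 5 studies the correction term, and Section 6 uses it to prove the lower bounds. Section 7 treats typical loss matrices.

## 2 Notation and Preliminaries

Let $\mathcal A$ be the alphabet, with $M=|\mathcal A|\ge2$. The channel matrix $\Pi$ is invertible, and $\pi$ is its smallest non-zero entry. The channel is *positive* if $\Pi$ has no zero entry. The loss matrix $\Lambda$ has distinct columns. We write $\lambda=\log n$ and take $n$ large. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants depending only on $\Pi$ and $\Lambda$. The unit vector at $y\in\mathcal A$ is $e_y$.

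For $y,z,a\in\mathcal A$ and $m\in\mathbb R^{\mathcal A}$, put

$$\ell_z(y,a)=\sum_x\Pi^{-1}(y,x)\Pi(x,z)\Lambda(x,a),\qquad \ell_z(m,a)=\sum_y m[y]\,\ell_z(y,a).$$

Let $g(m,z)$ be the first minimizer of $\ell_z(m,\cdot)$ in a fixed order. If the input law $P$ has output law $Q$, then

$$\ell_z(Q,a)=\sum_xP(x)\Pi(x,z)\Lambda(x,a).\tag{2}$$

Fix $0\le k<n/2$ and write $w=2k+1$. Given the noisy sequence $z^n$, each position $i$ is assigned a *cell* $c_i$. For $k<i\le n-k$, the DUDE takes $c_i$ to be the context $(z_{i-k}^{i-1},z_{i+1}^{i+k})$, and the D-DUDE takes the context together with $i\bmod(k+1)$. These are the *interior* cells. By convention, each of the $2k$ remaining positions has an *edge* cell of its own.

Let $m_c[y]=|\{i:c_i=c,\ z_i=y\}|$. Both denoisers output $g(m_{c_i},z_i)$ at position $i$. A superscript $i\to z$ indicates that $z_i$ has been replaced by $z$, and we put

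$$a_{i,z}=g(m_{c_i}^{i\to z},z).$$

Neither $c_i$ nor $a_{i,z}$ depends on $z_i$. Changing one letter moves $m_c$ by at most $2w$ in the $1$-norm. The loss, and its estimate from [3] and [2, (22)], are

$$L_k=\frac1n\sum_i\Lambda(x_i,a_{i,z_i}),\qquad \hat L_k=\frac1n\sum_i\sum_z\ell_z(z_i,a_{i,z}).$$

Given a cap $k_n<n/2$, let $\hat k$ be the smallest minimizer of $\hat L_k$ over $k\le k_n$. The TU-DUDE applies the D-DUDE of order $\hat k$. We write TU-DUDE$^\circ$ for the same procedure built on the original DUDE.

The regret $\hat R_k$ of a denoiser is the maximum over $x^n$ of $E[L-D_k]$. Here $L$ is its loss and $D_k$ is the least loss of a sliding window rule of length $2k+1$ on $(x^n,Z^n)$. Both are averaged over $k<i\le n-k$.

Throughout, the $Z_i$ are independent, with laws $Q_i$ whose non-zero values are at least $\pi$. This covers a fixed clean sequence, and also independent random clean letters sent through a positive channel. Put

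$$\bar m_c=Em_c=\sum_iP(c_i=c)\,Q_i,\qquad \mu_c=\|\bar m_c\|_1,$$

so that $\sum_c\mu_c=n$.

We use three standard facts [9], [10].

- *Bernstein.* A sum $S$ of independent indicators with mean $\mu$ satisfies $P(|S-\mu|\ge u)\le2e^{-u^2/(2\mu+2u/3)}$.
- *Berry–Esseen.* For $N$ independent, uniformly bounded summands with variances bounded away from zero, the distribution function of the standardized sum is within $O(N^{-1/2})$ of the normal one.
- *Bounded differences.* If a function of $n$ independent variables changes by at most $d$ when one variable changes, its variance is at most $nd^2$.

## 3 The regret of the TU-DUDE: main results

Let

$$\psi_n=\min\{M^{k_n}n^{-1/2},\ n^{-1/3}\}.$$

The lower bounds use the following condition.

**(A)** The channel is positive, some input law produces the uniform output law, and no column of $\Lambda$ is minimal in every row.

The last requirement only excludes problems in which a constant output is always optimal. With Hamming loss, (A) holds for every binary channel with both crossover probabilities in $(0,1/2)$, and for every positive, invertible, doubly stochastic channel.

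**Theorem 1.** *Under (A), for every cap $k_n$,*

$$\lambda^{-42}\psi_n\lesssim\hat R_0(\text{TU-DUDE})\lesssim\lambda^{M+2}\psi_n.$$

*Moreover, if $k_n\ge\log n/(6\log M)$, there are clean sources with independent letters for which one symbol-by-symbol rule is optimal among all denoisers, and yet, with probability tending to one,*

$$\hat k=\frac{\log n}{6\log M}+O(\log\log n).\tag{3}$$

We have not optimized the powers of $\lambda$. The upper bound follows from (1) with $k=0$ and the next result, which does not need (A).

**Theorem 2.** *Suppose that $\Pi$ is positive and $k_n$ is arbitrary, or that $\Pi$ is any invertible channel and $k_n=O(\log n)$. Then, for both the TU-DUDE and the TU-DUDE$^\circ$, and for every $x^n$,*

$$E\Big[L_{\hat k}-\min_{k\le k_n}L_k\Big]\le2E\max_{k\le k_n}|\hat L_k-L_k|\lesssim\lambda^{M+2}\psi_n.$$

*In the second case the constant also depends on the one in $k_n=O(\log n)$.*

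Theorem 2 improves the exponent of [2] from $1/4$ to $1/3$. It answers the open question in [2, Section 6.3] of whether deinterleaving can be dispensed with. For logarithmic caps it also removes the positivity assumption made there.

**Corollary 3.** *Assume (A), let $k_n=\kappa_n$, and fix $\eta>0$. For $k\le(\frac13-\eta)\kappa_n$, the TU-DUDE has $\hat R_k=n^{-1/3+o(1)}$, which exceeds (1) by a power of $n$. For $(\frac13+\eta)\kappa_n\le k\le\kappa_n$, its regret $\hat R_k$ is at most $1+o(1)$ times (1).*

*Proof.* Omitting edge positions changes any loss by $O(k/n)$, so $\hat R_k\ge\hat R_0-O(k/n)$. By Theorem 2, $\hat R_k$ exceeds (1) by at most $n^{-1/3+o(1)}$. Now apply Theorem 1, noting that (1) equals $n^{(k/\kappa_n-1)/2+o(1)}$. □

The overfitting is not caused by deinterleaving.

**Theorem 4.** *Assume (A). Suppose that $\mathcal A=\mathbb Z_M$, that $\Pi(x,z)$ depends only on $z-x$, and that $\Lambda(x,a)$ depends only on $a-x$. If $k_n\ge\log n/(3\log M)$, then*

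$$\lambda^{-42}n^{-1/3}\lesssim\hat R_0(\text{TU-DUDE}^\circ)\lesssim\lambda^{M+2}n^{-1/3}.$$

## 4 Loss estimation and the upper bound

### 4.1 Influences

Let $Z^{(j)}$ be $Z^n$ with its $j$-th letter independently resampled, and let $I_j(F)=P(F(Z^n)\ne F(Z^{(j)}))$. The first lemma adapts the usual influence bound for threshold functions [11] to overlapping contexts.

**Lemma 5.** *For every cell $c$, letter $z$ and vector $u$,*

$$\sum_jI_j\big(g(m_c+u,z)\big)\lesssim w\sqrt{\mu_c}.$$

*Proof.* The value of $g$ is determined by at most $M^2$ comparisons, so it suffices to treat $F=1\{\langle v,m_c\rangle>\theta\}$.

Fix a residue class $\mathcal R$ modulo $w$, and condition on the letters outside it. Each position is within distance $k$ of at most one element of $\mathcal R$. Hence

$$\langle v,m_c\rangle=\text{const}+\sum_{j\in\mathcal R}Y_j,\qquad Y_j=\sum_{|i-j|\le k}1(c_i=c)\,v[Z_i],\tag{4}$$

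where $Y_j$ is a function of $Z_j$ alone.

Let $\mathcal R'$ be the set of $j$ for which $Y_j$ is not almost surely constant. Each such $Y_j$ is non-zero with conditional probability at least $\pi$. Therefore $E|\mathcal R'|\le\mu_c/\pi$.

For $j\in\mathcal R'$, let $y^+$ and $y^-$ maximize and minimize $Y_j$ on the support of $Q_j$, and set

$$\xi_j=\frac{1(Z_j=y^+)}{Q_j(y^+)}-\frac{1(Z_j=y^-)}{Q_j(y^-)}.$$

Conditionally, $I_j(F)\le E[F^{j\to y^+}-F^{j\to y^-}]=E[F\xi_j]$. The $\xi_j$ are independent and centered, with variance at most $2/\pi$. By Cauchy–Schwarz, the conditional influences in $\mathcal R$ sum to at most $\sqrt{2|\mathcal R'|/\pi}$. Take expectations and sum over the $w$ classes. □

Write $\partial_jU=U-E[U\mid Z_l,\ l\ne j]$, so that $E(\partial_jU)^2=\frac12E(U(Z^n)-U(Z^{(j)}))^2$. The following is a standard discrete form of the second order Stein inequality; compare [4], [12].

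**Lemma 6.** *If $\partial_iU_i=U_i$ for all $i$, then $E(\sum_iU_i)^2\le\sum_{i,j}E(\partial_jU_i)^2$.*

*Proof.* The $\partial_j$ are commuting orthogonal projections. Thus $E[U_iU_j]=E[\partial_jU_i\,\partial_iU_j]$, which is at most $\frac12E(\partial_jU_i)^2+\frac12E(\partial_iU_j)^2$. □

### 4.2 Small and large cells

**Lemma 7.** *Let $|\phi_{i,z}(y,a)|\lesssim1$, with $E\phi_{i,z}(Z_i,a)=0$ for all $i,z,a$. Put*

$$\Delta_c=\sum_{i:c_i=c}\sum_z\phi_{i,z}(Z_i,a_{i,z}).$$

*Then, for every $t\ge1$ and every cell $c$,*

$$E\Big(\sum_{c':\mu_{c'}\le t}\Delta_{c'}\Big)^2\lesssim w^{3/2}n\sqrt t,\tag{5}$$

$$E|\Delta_c|\lesssim w^{M+1}\sqrt{\mu_c}.\tag{6}$$

*Proof.* For (5), apply Lemma 6 to $U_i=1(\mu_{c_i}\le t)\sum_z\phi_{i,z}(Z_i,a_{i,z})$. For each $i$, the terms with $|j-i|\le k$ contribute $O(w)$.

For the other terms, condition on the letters within distance $k$ of $i$. This fixes $c_i=c$, and we may assume $\mu_c\le t$. Now $a_{i,z}$ is $g(m_c,z)$ evaluated on an independent sequence in which that window is frozen, with center $z$. In this sequence the expected size of $c$ is at most $\mu_c+2w$. By Lemma 5, these terms contribute $O(w\sqrt{t+2w})$. Summing over $i$ proves (5).

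For (6), treat each $z$ separately. Choose $y_i$ in the support of $Q_i$, and let $u_i=m_c^{i\to z}-m_c^{i\to y_i}$. This vector takes $O(w^M)$ values and depends only on the $Z_j$ with $0<|j-i|\le2k$. When $c_i=c$ we have $a_{i,z}=g(m_c^{i\to y_i}+u_i,z)$, so

$$P\big(c_i=c,\ a_{i,z}\ne g(m_c+u_i,z)\big)\le\frac1\pi\sum_uI_i\big(g(m_c+u,z)\big).$$

By Lemma 5, replacing every $a_{i,z}$ by $g(m_c+u_i,z)$ causes an expected absolute change of $O(w^{M+1}\sqrt{\mu_c})$. After the replacement, the sum has absolute value at most

$$\sum_{u,a}\Big|\sum_i1(c_i=c,\ u_i=u)\,\phi_{i,z}(Z_i,a)\Big|.$$

In each inner sum, terms more than $2k$ apart are orthogonal. Its second moment is therefore $O(w\mu_c)$, and (6) follows. □

### 4.3 Proof of Theorem 2

For a positive channel, let $\rho=1-\pi$ and $K=\lceil3\lambda/\log(1/\rho)\rceil$. Exposing letters from left to right shows that, for $i\ne j$,

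$$P\big(Z_{i+1}^{i+k}=Z_{j+1}^{j+k}\big)\le\rho^k.\tag{7}$$

**Lemma 8.** *For a positive channel, with probability at least $1-1/n$, all orders $k\ge K$ have the same output and the same estimated loss.*

*Proof.* By (7), with this probability all blocks of length $K$ are distinct. Let $k\ge K$, and change the letter at an interior position $i$. The right half-contexts of $i$ and of any interior $j>i$ are unaffected, and they differ. The same holds for left half-contexts when $j<i$. Thus $i$ remains alone in its cell, as edge positions always do. Hence $a_{i,z}=g(e_z,z)$ for all $i$ and $z$. □

For positive channels we henceforth assume $k_n\le K$. This changes the expectations and probabilities in our theorems by $O(1/n)$, and it does not change $\psi_n$.

*Proof of Theorem 2.* The first inequality holds because $\hat k$ minimizes $\hat L_k$. For the second, take

$$\phi_{i,z}(y,a)=\ell_z(y,a)-1(y=z)\Lambda(x_i,a).$$

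This is centered by (2), and $n(\hat L_k-L_k)=\sum_c\Delta_c$. Let $t=n^{2/3}$. Use (5) for the cells with $\mu_c\le t$ and (6) for the others. Since $\sum_{\mu_c>t}\sqrt{\mu_c}\le n/\sqrt t$, we get

$$E|\hat L_k-L_k|\lesssim w^{M+1}n^{-1/3}.$$

Alternatively, use (6) for all of the at most $2wM^{2k}$ cells. Cauchy–Schwarz then gives $E|\hat L_k-L_k|\lesssim w^{M+3/2}M^kn^{-1/2}$. Sum either bound over $k\le k_n=O(\lambda)$. □

## 5 The correction term and its properties

In this section and the next, the channel is positive and $k\le K$. Write

$$n\hat L_k=\sum_c\sum_z\min_a\ell_z(m_c,a)+\sum_cJ_c,$$

where

$$J_c=\sum_{i:c_i=c}\sum_z\big[\ell_z(Z_i,a_{i,z})-\ell_z(Z_i,g(m_c,z))\big].$$

The first sum in $n\hat L_k$ is the plug-in estimate. We show that the correction $J_c$ is essentially non-negative, and usually zero in large cells.

### 5.1 Counts and near ties

Call position $i$ *crowded* if, for some value of its letter, another position within distance $k$ lies in the cell $c_i$. This event depends only on the $Z_j$ with $0<|j-i|\le2k$. If $i$ is not crowded, then

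$$m_{c_i}^{i\to z}=m_{c_i}-e_{Z_i}+e_z.\tag{8}$$

Let $\nu_c$ be the expected number of crowded positions in $c$. For the D-DUDE, $\nu_c=0$. For the DUDE, comparing half-contexts as in Lemma 8 and using (7) gives

$$\sum_c\nu_c\le2k\rho^kn.\tag{9}$$

**Lemma 9.** *There is an event $\Omega$ of probability at least $1-n^{-2}$ on which, for every cell $c$ of every order $k\le K$,*

$$\|m_c-\bar m_c\|_1\lesssim\lambda(\sqrt{\mu_c}+\lambda),$$

*and $c$ contains $O(\lambda^2(\nu_c+1))$ crowded positions.*

*Proof.* Splitting positions modulo $4k+1$ writes each count as $O(\lambda)$ sums of independent indicators. There are $n^{O(1)}$ such sums in all. By Bernstein's inequality and a union bound, with the stated probability each sum of mean $\mu$ deviates by $O(\sqrt{\mu\lambda}+\lambda)$. Add the deviations using Cauchy–Schwarz. □

**Lemma 10.** *If $\nu_c\le\mu_c/2$, then for all $z$, all $a\ne b$ and all $d\ge1$,*

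$$P\big(|\ell_z(m_c,a)-\ell_z(m_c,b)|\le d\big)\lesssim d\sqrt{w/\mu_c}.$$

*Proof.* We may assume $\mu_c\ge w$. The vector $v=\ell_z(\cdot,a)-\ell_z(\cdot,b)$ is non-zero, by (2) and positivity.

Choose a class $\mathcal R$ modulo $w$ such that the number $N$ of uncrowded members of $c$ in $\mathcal R$ has $EN\ge\mu_c/(2w)$. The indicators counted by $N$ depend only on letters outside $\mathcal R$. Those of non-consecutive elements of $\mathcal R$ are independent. Thus $\operatorname{Var}N\le3EN$, and $P(N<EN/2)\lesssim w/\mu_c$.

Condition on the letters outside $\mathcal R$. In (4), each of these $N$ positions has $Y_j=v[Z_j]$. If $v$ is not constant, the Berry–Esseen theorem for these terms gives

$$P(|\langle v,m_c\rangle|\le d)\lesssim d/\sqrt N.$$

If $v$ is constant, the event requires $N\lesssim d$, and the same bound is trivial. Averaging over the conditioning completes the proof. □

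### 5.2 Sign and frequency of the correction

From now on, let $t=n^{2/3}\lambda^{-48}$. A cell is *large* if $\mu_c>t$, and *small* otherwise.

**Lemma 11.** *For the large cells of any order one can write $J_c=J_c'+J_c''$, where*

$$J_c'\ge0,\qquad P(J_c'\ne0)\lesssim\frac{\lambda^{3/2}}{\sqrt{\mu_c}},\qquad\sum_{c\text{ large}}E|J_c''|\le n^{2/3-\eta}$$

*for a constant $\eta>0$. For the D-DUDE, $J_c''=0$.*

*Proof.* If $\nu_c>\mu_c/2$, let $J_c'=0$. Otherwise define $J_c'$ like $J_c$, with $g(m_c-e_{Z_i}+e_z,z)$ in place of $a_{i,z}$. By (8), $J_c'=J_c$ for the D-DUDE.

Non-negativity is a version of the fact that the leave-one-out error of an empirical risk minimizer is at least its training error; compare [6]. Fix $z$, and let

$$a'=g(m_c+e_z,z),\qquad b_y=g(m_c+e_z-e_y,z).$$

Adding the two inequalities that express the optimality of $a'$ and $b_y$ gives $\ell_z(y,b_y)\ge\ell_z(y,a')$. Hence

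$$\sum_ym_c[y]\,\ell_z(y,b_y)\ge\ell_z(m_c,a')\ge\min_a\ell_z(m_c,a),$$

and so $J_c'\ge0$.

Suppose $\nu_c\le\mu_c/2$. Both $J_c$ and $J_c'$ vanish unless $|\ell_z(m_c,a)-\ell_z(m_c,b)|\lesssim w$ for some $z$ and some $a\ne b$. By Lemma 10, this event has probability $O(\lambda^{3/2}/\sqrt{\mu_c})$. By (8), $|J_c''|$ is at most a constant times the number of crowded positions in $c$. Lemma 9 now gives

$$E|J_c''|\lesssim\lambda^4(\nu_c+1)/\sqrt{\mu_c}.\tag{10}$$

If $\nu_c>\mu_c/2$, Lemma 5 and positivity give $E|J_c|\lesssim w\sqrt{\mu_c}$, so (10) holds again.

It remains to sum (10) over the large cells of the DUDE. If $M^k\ge n^{1/12}$, then (9) bounds the sum by $O(\lambda^4(k\rho^kn+n/t)/\sqrt t)$, and $\rho^k$ is at most a fixed negative power of $n$. Otherwise, use $\nu_c+1\le2\mu_c$ to bound the sum by $O(\lambda^4M^k\sqrt n)=O(\lambda^4n^{7/12})$. □

## 6 Lower bound constructions and proofs

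### 6.1 From an apparent gain to a real loss

Assume (A). For a rule $s:\mathcal A\to\mathcal A$, define the *margin*

$$\gamma(m)=\min_{z,\ a\ne s(z)}\big[\ell_z(m,a)-\ell_z(m,s(z))\big].$$

It is Lipschitz, positively homogeneous and superadditive.

We can choose $s$ and output laws $Q^0,Q^1$, one of them uniform, such that $\gamma(Q^0)=0<\gamma(Q^1)$. There are two cases.

- Suppose that at the uniform law every $\ell_z$ has a unique minimizer. Let $Q^1$ be uniform and let $s$ be its optimal rule. By (A) and (2), some row of $\Pi$ has negative margin. Take $Q^0$ on the segment from $Q^1$ to that row.
- Otherwise, let $Q^0$ be uniform. Let $Q^1$ be a sufficiently close output law with no ties, and let $s$ be its optimal rule.

Choose $z_0$ and $b$ attaining the minimum in $\gamma(Q^0)$. Put

$$\alpha=\ell_{z_0}(\cdot,s(z_0))-\ell_{z_0}(\cdot,b),\qquad Q^\varepsilon=(1-\varepsilon)Q^0+\varepsilon Q^1.$$

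Then $\gamma(Q^\varepsilon)\gtrsim\varepsilon$ and $|\langle\alpha,Q^\varepsilon\rangle|\lesssim\varepsilon$.

Define the plug-in gain of a cell over $s$, and the estimated gain of order $k$, by

$$B_c=\sum_z\Big[\ell_z(m_c,s(z))-\min_a\ell_z(m_c,a)\Big]\ge0,\qquad G_k=\sum_c(B_c-J_c).$$

Since $G_k=\sum_{i,z}\ell_z(Z_i,s(z))-n\hat L_k$, the order $\hat k$ maximizes $G_k$.

Finally, let $T_*=n^{2/3}\lambda^{12}$. For a parameter $T\in[T_*,n]$, put

$$\varepsilon=T^{-1/2}\lambda^{-2},\qquad V=nT^{-1/2}\lambda^{-3/2},\qquad\beta=n^{1/3}\lambda^4.$$

**Lemma 12.** *Let the clean letters be independent, with $\gamma(Q_i)\gtrsim\varepsilon$ for all $i$. Suppose that for some $k\le k_n$:*

*(i) every interior cell of order $k$ has $\mu_c\ge n^{2/3}\lambda^3$ or $\gamma(\bar m_c)\gtrsim\beta$;*

*(ii) there are $\gtrsim n/(T\lambda)$ cells of order $k$ with $\mu_c\asymp T$, $\nu_c\le\mu_c/2$ and $|\langle\alpha,\bar m_c\rangle|\lesssim\varepsilon T$;*

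*(iii) either $T\asymp T_*$, or the denoisers are D-DUDEs and every interior cell of every order up to $k_n$ has $\mu_c\gtrsim T$.*

*Then the selected denoiser has $\hat R_0\gtrsim T^{-1/2}\lambda^{-36}$. If $T\asymp T_*$, then with probability tending to one, $\Omega$ holds and*

$$\sum_{c\text{ large, of order }\hat k}B_c\gtrsim V.\tag{11}$$

*Proof.* We begin with three observations. First, $\gamma(\bar m_c)\ge0$, so on $\Omega$ every large cell has

$$B_c\lesssim\|m_c-\bar m_c\|_1\lesssim\lambda\sqrt{\mu_c}.\tag{12}$$

Second, edge cells contribute $O(\lambda)=o(V/\lambda)$ to every sum below. Third, with probability $1-O(\lambda^{-3})$,

$$\sum_{c\text{ large}}|J_c''|\le V/\lambda\quad\text{at every order}.\tag{13}$$

For the D-DUDE this is trivial. For the DUDE, (iii) gives $V\asymp n^{2/3}\lambda^{-15/2}$, and (13) follows from Lemma 11 and Markov's inequality.

*Step 1: order $k$ shows a gain.* For a cell in (ii), apply Lemma 10 with $d$ a small multiple of $\sqrt{T/\lambda}$. This gives $E|\langle\alpha,m_c\rangle|\gtrsim\sqrt{T/\lambda}$. The mean of $\langle\alpha,m_c\rangle$ is of smaller order, and $B_c\ge\max\{\langle\alpha,m_c\rangle,0\}$. Therefore $EB_c\gtrsim\sqrt{T/\lambda}$.

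The average of $B_c$ over these cells is $O(\lambda\sqrt T)$ on $\Omega$, and $O(n)$ always. It is therefore $\gtrsim\sqrt{T/\lambda}$ with probability $\gtrsim\lambda^{-3/2}$. On that event $\sum_cB_c\gtrsim V$.

If $T\asymp T_*$, the inequality $\sum_cB_c\gtrsim V$ holds with probability $1-o(1)$. Indeed, the sum has mean $\gtrsim V$, and its variance is $O(nw^2)=o(V^2)$ by bounded differences.

Now consider the corrections at order $k$. If an interior cell has $\mu_c<n^{2/3}\lambda^3$, then (i) and Lemma 9 give $\gamma(m_c)\gtrsim\beta$ on $\Omega$. Since $w=o(\beta)$, such a cell has $J_c=0$. There are at most $n^{1/3}\lambda^{-3}$ other interior cells, and each has $P(J_c'\ne0)\lesssim n^{-1/3}$. Together with (13), this shows that outside an event of probability $O(\lambda^{-3})$,

$$G_k\ge\sum_cB_c-O(V/\lambda).$$

*Step 2: small cells cannot supply such a gain.* We claim that, with probability $1-O(\lambda^{-3})$,

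$$\sum_{c\text{ small}}(B_c-J_c)\le V/\lambda\quad\text{at every order up to }k_n.\tag{14}$$

Under the second alternative in (iii), only edge cells are small, and the claim is immediate. Under the first, apply Lemma 7 with

$$\phi_{i,z}(y,a)=\big[\ell_z(y,s(z))-\ell_z(y,a)\big]-\big[\ell_z(Q_i,s(z))-\ell_z(Q_i,a)\big].$$

The second bracket is non-positive, so $B_c-J_c\le\Delta_c$. By (5), Chebyshev's inequality and a union bound over the orders, (14) fails with probability

$$\lesssim\frac{\lambda\cdot\lambda^{3/2}n\sqrt t}{(V/\lambda)^2}\asymp\lambda^{-9/2}.$$

We have $G_{\hat k}\ge G_k$ and $J_c'\ge0$. Combining Step 1 with (13) and (14) therefore gives $\Omega$ and (11) with probability $\gtrsim\lambda^{-3/2}$. The probability is $1-o(1)$ if $T\asymp T_*$.

*Step 3: the selected denoiser often departs from $s$.* Let $N$ be the number of positions at which its output differs from $s(Z_i)$. If a large cell has $B_c>0$, then $g(m_c,z)\ne s(z)$ for some $z$. On $\Omega$ this affects $m_c[z]\gtrsim\mu_c$ positions.

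By (iii), every large cell has $\mu_c\gtrsim T\lambda^{-60}$. Thus (11) and (12) imply

$$V\lesssim\sum_{c\text{ large}:\,B_c>0}\lambda\sqrt{\mu_c}\lesssim\lambda^{31}T^{-1/2}N.$$

It follows that $EN\gtrsim n\lambda^{-34}$.

*Step 4: each departure is costly.* The clean letters are independent, so the posterior of $X_i$ given $Z^n$ depends only on $Z_i$. By (2), any output other than $s(Z_i)$ has conditional expected excess loss at least $\gamma(Q_i)\gtrsim\varepsilon$.

The loss of $s$ is at least $D_0$, and a maximum over $x^n$ is at least an average. Hence $\hat R_0\gtrsim\varepsilon\,EN/n\gtrsim T^{-1/2}\lambda^{-36}$. □

### 6.2 Proof of Theorem 1

Let $T_j=n/((j+1)M^{2j})$. Let $k$ be the largest integer not exceeding $k_n$ with $T_k\ge T_*$, and take $T=T_k$. Either $k=k_n$ or $T\asymp T_*$. In both cases $T^{-1/2}\gtrsim\lambda^{-6}\psi_n$.

If $Q^1$ is uniform, choose independent clean letters with

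$$Q_i=\begin{cases}Q^\varepsilon,&(k+1)\mid i,\\ Q^1,&\text{otherwise.}\end{cases}$$

If $Q^0$ is uniform, take $Q_i=Q^\varepsilon$ for all $i$.

A context of order $j\le k$ contains at most two multiples of $k+1$, and $K\varepsilon=o(1)$. So in either construction, every interior cell of order $j\le k$ has $\mu_c\asymp T_j\ge T$. This gives (i) and (iii) of Lemma 12.

There are $M^{2k}=n/((k+1)T)$ cells of order $k$ with residue $0$. Each has $\bar m_c=\mu_cQ^\varepsilon$, which gives (ii). Lemma 12 now yields $\hat R_0\gtrsim\lambda^{-42}\psi_n$.

Suppose next that $k_n\ge\log n/(6\log M)$. Then $T\asymp T_*$ and $k\asymp\lambda$. A context of any order $j\le K$ contains $O(1)$ multiples of $k+1$, so $\mu_c\asymp T_j$ for the interior cells of every order.

With probability tending to one, (11) and (12) hold. There is then a large cell of order $\hat k$, so $T_{\hat k}\gtrsim t$. Also $V\lesssim\lambda n/\sqrt{T_{\hat k}}$, so $T_{\hat k}\lesssim\lambda^5T_*$. These two bounds give (3). The rule $s$ is optimal for this source by Step 4. □

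### 6.3 Proof of Theorem 4

The upper bound follows from Theorem 2 and (1). For the lower bound we verify Lemma 12 with $T=T_*$. Then (iii) holds and $\varepsilon T=\beta$.

Each construction below has $k\asymp\lambda$ and $M^{2k}\le n^{2/3}$, so $k\le k_n$. By (9), only $O(k\rho^kn/T)=o(n/(T\lambda))$ cells with $\mu_c\asymp T$ have $\nu_c>\mu_c/2$. We may therefore ignore that requirement in (ii).

If $Q^0$ is uniform, take $Q_i=Q^\varepsilon$ for all $i$ and $M^{2k}\asymp n/T$. All interior cells have $\mu_c\asymp T$ and $\bar m_c=\mu_cQ^\varepsilon$, so (i) and (ii) hold.

Now suppose that $Q^1$ is uniform. Its optimal rule is unique, so $s(z+u)=s(z)+u$. Every cyclic shift of $Q^\varepsilon$ is then an output law with the same margin. The DUDE does not see residues, so we make the contexts themselves identify the positions near the boundary.

*Parameters.* Let $h=H(Q^0)/\log M$, where $H$ is entropy.

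- If $h\ge1/2$, take $p=1$ and choose $k$ with $M^{2kh}\asymp n/T$. Then $\beta M^{2k}\lesssim\beta(n/T)^2=o(n)$.
- If $h<1/2$, take the largest $k$ with $\beta M^{2k}\le n/3$, and let $p=\lceil nM^{-2kh}/T\rceil$. Then $p=n^{(1-2h)/3+o(1)}>4k$.

In both cases $(n/p)M^{-2kh}\asymp T$.

*The source.* Let $\sigma\in\mathcal A^{\mathbb Z_p}$, to be chosen. The last $\lceil\beta M^{2k}\rceil$ positions form the *background* and have law $Q^1$. Every earlier position $i$ has law $Q^\varepsilon$ shifted by $\sigma_{i\bmod p}$.

For every interior cell, the background contributes to $\bar m_c$ a multiple of $Q^1$ of mass $\asymp\beta$. All other contributions have non-negative margin, so (i) holds.

*Typical words.* Let $q$ be the $2k$-fold product of $Q^\varepsilon$. Since $k\varepsilon=o(1)$, it is pointwise comparable to the product of $Q^0$. Apply the Berry–Esseen theorem to the log-probability under the latter, on a sufficiently long fixed interval around its mean. We obtain a set $\mathcal T$ of $\gtrsim M^{2kh}/\sqrt\lambda$ words, each with $q(v)\asymp M^{-2kh}$.

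For $r\in\mathbb Z_p$ and $v\in\mathcal T$, consider the cell $c=(v_j+\sigma_{r+j})_{0<|j|\le k}$. If $\sigma_r=0$, its mean vector has three parts:

1. Positions of phase $r$ whose windows avoid the background contribute a multiple of $Q^\varepsilon$ of mass $\asymp(n/p)q(v)\asymp T$.
2. Positions whose windows meet the background contribute mass $O(\beta)$.
3. The remaining positions, of phases $r'\ne r$, contribute some mass $W_{r,v}$. This is zero if $p=1$.

*Choice of $\sigma$.* Draw $\sigma$ uniformly at random. If $p>1$ and $r'\ne r$, the edges $\{r+j,r'+j\}$, $0<|j|\le k$, form a forest on $\mathbb Z_p$. Indeed, a cycle would place a whole coset of the subgroup generated by $r'-r$ inside an arc of $2k+1$ points, which is impossible for $p>4k$.

The differences $\sigma_{r+j}-\sigma_{r'+j}$ are therefore independent and uniform, even given $\sigma_r=0$. So, for $p>1$,

$$E[W_{r,v}\mid\sigma_r=0]\le nM^{-2k}\lesssim\beta.$$

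Call $(r,v)$ *good* if $\sigma_r=0$ and $W_{r,v}\le C\beta$. For a large constant $C$, each pair is good with probability at least $1/(2M)$. We can thus fix $\sigma$ with at least $p|\mathcal T|/(2M)\gtrsim n/(T\sqrt\lambda)$ good pairs.

Distinct good pairs give distinct cells, because $\beta=o(T)$. Each of these cells has $\mu_c\asymp T$ and $|\langle\alpha,\bar m_c\rangle|\lesssim\varepsilon T+\beta=2\varepsilon T$. This proves (ii), and Lemma 12 gives $\hat R_0\gtrsim\lambda^{-42}n^{-1/3}$. □

### 6.4 Discussion

**Could another unbiased estimator do better?** No. The matrix $\Pi^{\otimes n}$ is invertible, so a function of $z^n$ is determined by its expectations under all clean sequences. Thus $\hat L_k$ is the only unbiased estimator of $L_k$ that is a function of $z^n$, and the lower bounds apply to the principle of minimizing an unbiased estimate over these denoisers.

**What is not settled.** The powers of $\log n$ are not determined. The lower bounds do not cover channels that cannot produce a uniform output. Without deinterleaving, they also require the symmetry and the larger cap in Theorem 4.

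## 7 Non-pathological loss matrices

Section 7 of [2] obtains a smaller penalty by restricting the clean sequence. The sources constructed above are tuned to a decision boundary of $\Lambda$. This suggests leaving the sequence unrestricted and varying the loss matrix instead.

**Theorem 13.** *Let the channel be positive, and let $\Lambda$ be uniform on $[0,1]^{M\times M}$, independent of the noise and known to the denoiser. For both the TU-DUDE and the TU-DUDE$^\circ$, every cap $k_n$ and every fixed $x^n$,*

$$E_\Lambda E\Big[L_{\hat k}-\min_{k\le k_n}L_k\Big]\le C\sqrt{(\log n)^3/n},$$

*where $C$ depends only on $\Pi$.*

*Proof.* All constants in this proof are uniform in $\Lambda$. Apply Lemma 6 to $U_i=\sum_z\phi_{i,z}(Z_i,a_{i,z})$, with $\phi$ as in the proof of Theorem 2. For each $i$, the terms with $|j-i|\le k$ contribute $O(w)$.

Fix $z$, let $m=m_{c_i}^{i\to z}$, and consider $|j-i|>k$. Resampling $Z_j$ changes $m$ only if, with the $i$-th letter set to $z$, some position within distance $k$ of $j$ lies in $c_i$ before or after the resampling. By symmetry, at the cost of a factor of two, we may count only the first case. Given $Z^n$, at most $w\|m\|_1$ indices $j$ qualify.

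For $a_{i,z}$ to change, we also need $|\ell_z(m,a)-\ell_z(m,b)|\lesssim w$ for some $a\ne b$. In this difference the coefficient of $\Lambda(x,a)$ is $(m^T\Pi^{-1})[x]\,\Pi(x,z)$. The entries of $m^T\Pi^{-1}$ sum to $\|m\|_1$, so some coefficient is at least $\pi\|m\|_1/M$. Given $Z^n$, the near tie therefore has probability $O(w/\|m\|_1)$ over $\Lambda$.

Multiplying the two bounds and summing over $i$ gives $E_\Lambda E(\hat L_k-L_k)^2\lesssim w^2/n$. By Lemma 8, the quantity in the theorem is at most

$$2\Big(\sum_{k\le K}E_\Lambda E(\hat L_k-L_k)^2\Big)^{1/2}+O(1/n)\lesssim\sqrt{\lambda^3/n}.\qquad\square$$
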